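\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noend]{algorithm2e}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\br}{\mathrm{BR}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\WERM}{\mathrm{WERM}_{\Hs}}
\newcommand{\Solve}{\mathrm{Solve}}
\newcommand{\hl}{\hat{\ell}}
\newcommand{\hM}{\hat{M}}
\newcommand{\hv}{\hat{v}}

\title{A Short Proof of Minimax Fair Learnability in Strategic Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner faces strategic agents from $G$ groups and wants the most accurate model among those whose largest group error is nearly as small as possible. Diana, Sharifi-Malvajerdi and Vakilian showed that, for arbitrary manipulation costs and any class of finite strategic VC dimension, this problem can be solved to accuracy $\epsilon$ with $O(G^2/\epsilon^6)$ calls to a weighted learning oracle. Their proof computes approximate equilibria of two zero-sum games with two different no-regret algorithms.

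We give a short, direct proof that needs only $O(\log G/\epsilon^2)$ calls. Our learner keeps a probability vector with one entry for each group and one for the whole population. It updates the group entries multiplicatively and gives the population whatever mass remains. A one-line identity shows that the remainder grows at least as fast as it would if the learner knew the optimal error. The only outside result we use is uniform convergence for VC classes. We also give a short proof of their theorems for separable costs, whose hypotheses turn out to make the problem one-dimensional for every $G$.
\end{abstract}

\section{Introduction}

When a lender or an admissions office publishes a decision rule, applicants adjust their records to meet it. Some can afford to adjust more than others, so a rule that is accurate on average may be inaccurate on a particular group. Minimax group fairness guards against this by judging a rule by its error on the group it serves worst. Many rules may be almost equally good by this standard, and among them the learner would like one with the least overall error.

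\citet{dsv} proved that such a rule can be learned from samples, given an oracle for strategic learning without fairness constraints. Most of their argument is spent on balancing two kinds of requirement. Each group error must stay below a level that the learner can estimate. The overall error must come close to an optimum that the learner does not know. If that optimum were known, the whole population could be treated as one more group, and multiplicative weights would finish the job.

In this paper we observe that the optimum is never needed. Its only use would be to update the weight of the population. When the weights are required to sum to one, that weight is already determined by the others, and the optimality of the oracle's answer guarantees that it is large enough.

\subsection{Summary of Contributions}
\begin{itemize}[leftmargin=*]
\item We reprove the main theorem of \citet{dsv}, their oracle-efficient learner for general costs (their Theorem~4.8, together with its companion Theorem~4.6). The model, the oracle and the benchmark are unchanged. In our Theorem~\ref{thm:general}, the number of oracle calls falls from $O(G^2/\epsilon^6)$ to $O(\log G/\epsilon^2)$, and the fairness slack from $3\epsilon$ to $2\epsilon$.

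\item The proof analyzes a single update rule from scratch (Lemma~\ref{lem:remainder}) and applies it twice. It uses no minimax theorem, Lagrangian, bound on dual variables, projection, regret bound or approximate equilibrium. It does not search for the optimal value either.

\item We reprove their results for separable costs (their Theorems~3.3 and~3.4). Their assumption forces all groups to order the feature space in a common way. As a result, $n+1$ thresholds replace their grid of $(n+1)^G$, and the term $G\log n$ disappears from the sample complexity (Theorem~\ref{thm:sep}).
\end{itemize}

\subsection{Related Work}

\paragraph*{Strategic Classification.}
The game we study goes back to \citet{bruckner} and \citet{hardt}. The latter reduce learning with one separable cost to choosing a threshold, and Section~\ref{sec:sep} brings the case of several groups back to that reduction. Strategic VC dimension is due to \citet{sundaram}. The fairness-aware model, its two objectives, and the plan of first estimating the minimax value and then optimizing under a slightly relaxed constraint all come from \citet{dsv}.

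\paragraph*{Algorithmic Fairness.}
Minimax group fairness was studied by \citet{martinez} and \citet{dgkkr}, and the oracle-efficient algorithms of \citet{dsv} follow those of the latter paper. Both use the Lagrangian reduction of \citet{agarwal}, whose exponentiated gradient version gives $O(\log G/\epsilon^4)$ calls once the constraints are fixed. The large powers of $1/\epsilon$ arise because the multipliers may be as large as $1/\epsilon$. The closest design to ours that we know is the proxy-Lagrangian of \citet{cotter}. It also places the objective and the constraints on one simplex and moves the weights using only the constraint values, but it does so through swap regret minimization and correlated equilibria.

\paragraph*{Multiplicative Weights.}
For the pure minimax objective, a direct argument with $O(\log G/\epsilon^2)$ calls was given by \citet{young}, who also uses the oracle's value as a lower bound on the optimum. We claim nothing new for that objective. Our update then reduces to a known mass-preserving rule \citep{christiano,freeman}, and the last step of our analysis is the standard estimate for the Prod algorithm \citep{cms}.

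For an objective under constraints, the textbook method guesses the optimum, adds it as a constraint, and runs a binary search over guesses \citep{pst,ahk}. Drift-plus-penalty methods \citep{neely} avoid the guess by giving the objective a fixed weight. With an exponential potential they need no strictly feasible point, but the constraint violation acquires an extra logarithmic factor \citep{sinha}. What we add is the rule that the objective receives the remaining mass, which avoids both the search and the logarithm. We have not seen this rule elsewhere.

\section{Model and Preliminaries}\label{sec:model}

We use the model of \citet{dsv}. An agent is a triple $(x,g,y)$ drawn from a distribution $D$, with features $x\in\X$, group $g\in[G]=\{1,\dots,G\}$ and label $y\in\{0,1\}$. Group $g$ has a known cost function $c_g:\X\times\X\to\mathbb{R}_+$. When the learner publishes $h\in\Hs\subseteq\{0,1\}^\X$, the agent moves to a point $\br(x,g,h)$ that maximizes $h(z)-c_g(x,z)$ over $z$, and receives the outcome $f_h(x,g)=h(\br(x,g,h))$.

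\begin{definition}[Strategic Error Rates]
The overall error and the group errors of $h$ are
\[
\ell_0(h)=\Pr_{(x,g',y)\sim D}[f_h(x,g')\ne y],\qquad
\ell_g(h)=\Pr_{(x,g',y)\sim D}[f_h(x,g')\ne y\mid g'=g]\quad(g\in[G]).
\]
For a distribution $p\in\Delta(\Hs)$, the learner draws $h\sim p$ before the agents respond (the \emph{transparent} model), so $\ell_i(p)=\mathbb{E}_{h\sim p}[\ell_i(h)]$ for $0\le i\le G$.
\end{definition}

The learner chooses from a set of models $\Ps$, which is $\Hs$ in Section~\ref{sec:sep} and $\Delta(\Hs)$ in Section~\ref{sec:gen}. Write
\[
M(p)=\max_{g\in[G]}\ell_g(p),\qquad v=\inf_{p\in\Ps}M(p).
\]

\begin{definition}[The Learner's Objectives]
A model $p\in\Ps$ is \emph{$\gamma$-minimax fair} if $M(p)\le v+\gamma$.
\begin{itemize}
\item \textbf{Objective I} is to find such a model.
\item \textbf{Objective II} is to find one whose overall error is $\OPT(\Ps,\gamma)=\inf\{\ell_0(p):p\in\Ps,\ M(p)\le v+\gamma\}$.
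\end{itemize}
\end{definition}

The learner sees a sample $S\sim D^n$ containing $n_g$ agents of group $g$. We write $\hl_i$, $\hM$ and $\hv$ for the quantities above computed on $S$. (If some $n_g=0$, the learner may output anything.) Note that
\begin{equation}\label{eq:avg}
\hl_0(p)=\sum_{g\in[G]}\frac{n_g}{n}\,\hl_g(p)\le\hM(p).
\end{equation}
Throughout, $\gamma\ge0$, $\delta\in(0,1)$ and $\epsilon\in(0,1]$. For larger $\epsilon$, every model meets our guarantees.

\subsection{Learning Theory Preliminaries}

The \emph{strategic VC dimension} $SVC(\Hs)$ is the VC dimension of $\{f_h:h\in\Hs\}$, viewed as a class of functions on $\X\times[G]$. We make the usual measurability assumptions and cite one textbook result \citep[Theorem~6.8]{ssbd}.

\begin{theorem}[Uniform Convergence]\label{thm:vc}
There is a universal constant $C$ with the following property. Take a class of binary functions of VC dimension at most $d$, a distribution on labeled examples, and $\alpha,\delta\in(0,1)$. With probability at least $1-\delta$ over an i.i.d.\ sample of size $m\ge C(d+\ln(2/\delta))/\alpha^2$, every function in the class has empirical error within $\alpha$ of its true error.
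\end{theorem}

Call $S$ \emph{representative} if $|\hl_i(p)-\ell_i(p)|\le\epsilon/4$ for all $p\in\Ps$ and $0\le i\le G$. Set
\[
N(d)=\frac{16C}{\epsilon^2}\left(d+\ln\frac{2(G+1)}{\delta}\right).
\]

\begin{lemma}[Generalization]\label{lem:gen}
Let $SVC(\Hs)\le d$. With probability at least $1-\delta$, the sample is representative provided that $\min_g n_g\ge N(d)$.
\end{lemma}

The group sizes are random, so ``with probability at least $1-\delta$, $A$ provided that $B$'' means $\Pr[B\text{ and not }A]\le\delta$.\footnote{No learner can guarantee Objective II \emph{conditionally} on arbitrary group sizes. Take a single feature vector, $\gamma=1$, and two groups with opposite labels and frequencies either $(0.9,0.1)$ or $(0.1,0.9)$. Given $n_1=n_2$, the two cases are indistinguishable. Both have $\OPT=0.1$, while the two overall errors of any model sum to $1$.} \citet{dsv} cite the older form of Theorem~\ref{thm:vc}, with $d\log m$ in place of $d$. Our proofs work unchanged with that form and then give their condition $\min_g n_g=\Omega((d\log n+\log(G/\delta))/\epsilon^2)$.

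\subsection{Optimization Preliminaries}

Both objectives, for both kinds of cost, reduce to one task on the sample.

\begin{definition}[Solver]\label{def:solver}
A \emph{solver} takes a cap $\tau\in[0,1]$ and returns a model $\hat p=\Solve(\tau)\in\Ps$ such that
\begin{enumerate}[label=(\alph*)]
\item $\hM(\hat p)\le\max(\tau,\hv)+\epsilon/2$;
\item $\hl_0(\hat p)\le\hl_0(p)+\epsilon/2$ for every $p\in\Ps$ with $\hM(p)\le\tau$.
\end{enumerate}
\end{definition}

Our learners call a solver twice and output
\begin{equation}\label{eq:learner}
p_1=\Solve(0),\qquad p_2=\Solve\bigl(\min\{1,\ \hM(p_1)+\gamma+\epsilon/2\}\bigr).
\end{equation}

\begin{lemma}[Solver $\rightarrow$ Learner]\label{lem:two}
If $S$ is representative, then
\begin{equation}\label{eq:goal}
M(p_1)\le v+\epsilon,\qquad M(p_2)\le v+\gamma+2\epsilon,\qquad \ell_0(p_2)\le\OPT(\Ps,\gamma)+\epsilon.
\end{equation}
\end{lemma}

Lemma~\ref{lem:gen} is a union bound, and Lemma~\ref{lem:two} only adds up errors. Both are proved in Appendix~\ref{app:model}.

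\section{Separable Costs: An Efficient Learner for Every $G$}\label{sec:sep}

This section is not needed for the main theorem in Section~\ref{sec:gen}. Here $\Ps=\Hs=\{0,1\}^\X$, and the costs are
\[
c_g(x,z)=\max(b_g(z)-a_g(x),0)
\]
for real functions with $a_g(\X)\subseteq b_g(\X)$. An agent can reach the set
\[
R(x,g)=\{z:c_g(x,z)<1\}=\{z:b_g(z)<a_g(x)+1\}.
\]
As in \citet[Section~3]{dsv}, ties are resolved so that $f_h(x,g)=1$ exactly when $h$ is positive somewhere on $R(x,g)$. We then say that $h$ \emph{accepts} the agent. For this class $\Hs$, their Assumption~3.1 reads as follows.

\begin{assumption}\label{ass:sep}
(1) The positive region of every nonzero classifier contains a point that minimizes all of $b_1,\dots,b_G$ over that region. (2) Every set $R(x,g)$ contains a point that maximizes all of $b_1,\dots,b_G$ over that set.
\end{assumption}

Let $B=\sum_g b_g$. Define the \emph{score} of an agent by $s(x,g)=\max_{z\in R(x,g)}B(z)$; the maximum exists by condition (2). For $\theta\in\mathbb{R}\cup\{\infty\}$, let $h_\theta(z)=\mathbf{1}[B(z)\ge\theta]$.

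\begin{lemma}[One Score Suffices]\label{lem:score}
If a classifier accepts an agent, it accepts every agent whose score is at least as large. The classifier $h_\theta$ accepts exactly the agents with score at least $\theta$.
\end{lemma}

\begin{proof}
Apply condition (1) to the classifier that is positive exactly on $\{z,z'\}$. It says that the vectors $(b_g(z))_g$ and $(b_g(z'))_g$ are comparable coordinatewise. Comparable vectors are ordered as their sums are, so $B(z)\le B(z')$ implies $b_g(z)\le b_g(z')$ for all $g$. Taking $z'$ to be a maximizer of $B$ on $R(x,g)$ gives
\[
R(x,g)=\{z:B(z)\le s(x,g)\}.
\]
These sets grow with the score, which proves the first claim. The second is the definition of the score.
\end{proof}

Thus only one threshold has to be chosen, however many groups there are.\footnote{\citet{dsv} remark that their assumption holds whenever the range of $(b_1,\dots,b_G)$ is a product set. This fails when $\Hs$ contains all classifiers: take $\X=\{0,1\}^2$, $b_g(x)=x_g$, and the classifier that is positive on $(0,1)$ and $(1,0)$. We work under the assumption as it appears in their theorems.} Algorithm~\ref{alg:sep} tries each threshold that matters on the sample.

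\begin{algorithm}[ht]
\SetAlgoNoLine
\KwIn{Sample $S=\{(x_j,g_j,y_j)\}_{j=1}^n$, separable costs, cap $\tau$.}
Let $\Theta=\{s(x_j,g_j):j\in[n]\}\cup\{\infty\}$\;
Sort the agents by score, and compute $\hl_0(h_\theta)$ and $\hM(h_\theta)$ for all $\theta\in\Theta$ in one sweep\;
\KwOut{The $h_\theta$ with least $\hl_0(h_\theta)$ among $\theta\in\Theta$ with $\hM(h_\theta)\le\max\{\tau,\min_{\theta'\in\Theta}\hM(h_{\theta'})\}$.}
\caption{$\Solve(\tau)$: Separable Costs}
\label{alg:sep}
\end{algorithm}

\begin{theorem}[Guarantees for Separable Costs]\label{thm:sep}
Let $\Ps=\Hs$ be the set of all classifiers, and let the costs be separable and satisfy Assumption~\ref{ass:sep}. The learner \eqref{eq:learner} with Algorithm~\ref{alg:sep} runs in time $O(n(G+\log n))$. For every $D$, with probability at least $1-\delta$, it outputs deterministic classifiers $p_1,p_2$ that satisfy \eqref{eq:goal}, provided that $\min_g n_g\ge N(1)$.
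\end{theorem}

The proof is in Appendix~\ref{app:sep}. The guarantee for $p_1$ with $\epsilon=\gamma$ gives Theorem~3.3 of \citet{dsv}, and the guarantees for $p_2$ give their Theorem~3.4. Like them, we count the computation of $\max_{z\in R(x,g)}b_{g'}(z)$ as one step. Our running time is within their $O(n^G)$ whenever $2\le G\le n$. For $G=1$ the two algorithms search the same $n+1$ thresholds; our bound charges for sorting, whereas theirs counts only the thresholds.

\section{General Cost Functions: One Update Rule for Both Objectives}\label{sec:gen}

Now let the costs be arbitrary and let $\Ps=\Delta(\Hs)$.

\begin{definition}[Oracle $\WERM$]
Given $S$ and nonnegative weights $(u_g)_{g\in[G]}$, the oracle returns a minimizer of $\sum_g u_g\hl_g(h)$ over $h\in\Hs$.
\end{definition}

By \eqref{eq:avg}, one call with $u_g=w_g+w_0n_g/n$ minimizes $\sum_{i=0}^G w_i\hl_i(h)$ for any nonnegative $w_0,\dots,w_G$.

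\subsection{The Solver: Give the Population the Remaining Mass}

In Algorithm~\ref{alg:gen}, a group gains weight when its error exceeds the cap and loses weight when its error is below it. The population, with index $0$, absorbs the difference. If the oracle's value $V_t$ shows that the cap cannot be met, the cap is raised to $V_t$ for that round.

\begin{algorithm}[ht]
\SetAlgoNoLine
\KwIn{Sample $S$, cost functions $\{c_g\}_g$, accuracy $\epsilon$, cap $\tau\in[0,1]$.}
Set $\eta=\epsilon/4$, $\ T=\lceil\ln(G+1)/\eta^2\rceil$, and $w^1_i=1/(G+1)$ for $0\le i\le G$\;
\For{$t=1,\dots,T$}{
Call $\WERM$ to find $h_t$ minimizing $\sum_{i=0}^G w_i^t\,\hl_i(h)$\;
Let $V_t=\sum_{i=0}^G w_i^t\,\hl_i(h_t)$ and $\tau_t=\max(\tau,V_t)$\;
Set $w_g^{t+1}=w_g^t\bigl(1+\eta(\hl_g(h_t)-\tau_t)\bigr)$ for $g\in[G]$\;
Set $w_0^{t+1}=1-\sum_{g\in[G]}w_g^{t+1}$\;
}
\KwOut{$\hat p$, the uniform distribution on $h_1,\dots,h_T$.}
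\caption{$\Solve(\tau)$: General Costs}
\label{alg:gen}
\end{algorithm}

\begin{lemma}[The Remainder Is Large Enough]\label{lem:remainder}
Algorithm~\ref{alg:gen} calls the oracle only with nonnegative weights, and it is a solver.
\end{lemma}

\begin{proof}
In round $t$, the total weight of the groups changes by $\eta\bigl(V_t-w_0^t\hl_0(h_t)-(1-w_0^t)\tau_t\bigr)$, and $w_0$ changes by the opposite amount. So for every real $\beta$,
\begin{equation}\label{eq:id}
w_0^{t+1}=w_0^t\bigl(1+\eta(\hl_0(h_t)-\beta)\bigr)+\eta\bigl[\,w_0^t\beta+(1-w_0^t)\tau_t-V_t\,\bigr].
\end{equation}
Suppose $w^t$ is a probability vector. Then $\tau_t\in[0,1]$, so the group weights remain nonnegative. So does $w_0$, by \eqref{eq:id} with $\beta=\tau_t$, where the bracket equals $\tau_t-V_t\ge0$. By induction, every $w^t$ is a probability vector.

The optimality of $h_t$ and \eqref{eq:avg} now give, for every $p\in\Delta(\Hs)$,
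\begin{equation}\label{eq:oracle}
V_t\le\sum_{i=0}^G w_i^t\hl_i(p)\le w_0^t\hl_0(p)+(1-w_0^t)\hM(p)\le\hM(p).
\end{equation}
It follows that the inequality
\begin{equation}\label{eq:grow}
w_i^{t+1}\ge w_i^t\bigl(1+\eta(\hl_i(h_t)-\beta)\bigr)\qquad\text{for all }t
\end{equation}
holds in each of two cases:
\begin{enumerate}[label=(\alph*)]
\item $i\in[G]$ and $\beta=\max(\tau,\hv)$. Here \eqref{eq:oracle} gives $V_t\le\hv$, so $\tau_t\le\beta$.
\item $i=0$ and $\beta=\hl_0(p)$, where $\hM(p)\le\tau$. Here $\hM(p)\le\tau_t$, so \eqref{eq:oracle} makes the bracket in \eqref{eq:id} nonnegative.
\end{enumerate}
In both cases $\beta\in[0,1]$. Iterating \eqref{eq:grow} and using $1+u\ge e^{u-u^2}$ for $|u|\le1/2$, we get
\[
1\ge w_i^{T+1}\ge\frac{1}{G+1}\exp\Bigl(\eta T\bigl(\hl_i(\hat p)-\beta\bigr)-\eta^2T\Bigr).
\]
Hence $\hl_i(\hat p)\le\beta+\eta+\ln(G+1)/(\eta T)\le\beta+\epsilon/2$. The two cases are the two parts of Definition~\ref{def:solver}.
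\end{proof}

\subsection{Objectives I and II: Call the Solver Twice}

\begin{theorem}[Guarantees for General Costs]\label{thm:general}
Fix any cost functions, and suppose $d=SVC(\Hs)<\infty$. Let $p_1,p_2\in\Delta(\Hs)$ be given by \eqref{eq:learner} with Algorithm~\ref{alg:gen}. Each of the two runs makes $\lceil16\ln(G+1)/\epsilon^2\rceil$ calls to $\WERM$. For every $D$, with probability at least $1-\delta$ over $S\sim D^n$,
\begin{itemize}
\item Objective I: $p_1$ is $\epsilon$-minimax fair;
\item Objective II, fairness: $p_2$ is $(\gamma+2\epsilon)$-minimax fair;
\item Objective II, accuracy: $\ell_0(p_2)\le\OPT(\Delta(\Hs),\gamma)+\epsilon$;
\end{itemize}
provided that
\[
\min_g n_g\ge N(d)=O\!\left(\frac{d+\log(2G/\delta)}{\epsilon^2}\right).
\]
\end{theorem}

\begin{proof}
Algorithm~\ref{alg:gen} makes one oracle call per round, and it is a solver by Lemma~\ref{lem:remainder}. Apply Lemma~\ref{lem:two} on the event given by Lemma~\ref{lem:gen}.
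\end{proof}

The first run with $\epsilon=\gamma$ gives Theorem~4.6 of \citet{dsv}. The two runs together give their Theorem~4.8.

\section{Conclusion and Discussion}

Minimizing error subject to minimax fairness takes two runs of the same loop that finds a minimax fair model. The proof of Lemma~\ref{lem:remainder} uses nothing about strategic behavior. It applies to any losses with values in $[0,1]$ that are linear in the model and satisfy $\hl_0\le\hM$, given an oracle for their nonnegative combinations. \citet{klein} prove a lower bound of the same form as our $\log G/\epsilon^2$ for Lagrangian relaxation methods on packing and covering programs. We have not attempted a lower bound in the strategic model.

\appendix

\section{Deferred Proofs of Section~\ref{sec:model}}\label{app:model}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
Put $n_0=n$. For $0\le i\le G$, let $E_i$ be the event that $n_i\ge N(d)$ and $\sup_{h\in\Hs}|\hl_i(h)-\ell_i(h)|>\epsilon/4$. Theorem~\ref{thm:vc}, applied to $\{f_h\}$, gives $\Pr[E_0]\le\delta/(G+1)$.

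For $g\in[G]$, condition on the group memberships of all $n$ agents. The $n_g$ members of group $g$ are then i.i.d.\ from that group's distribution, and $\{f_h(\cdot,g)\}$ has VC dimension at most $d$. So $\Pr[E_g]\le\delta/(G+1)$ as well.

If no $E_i$ occurs and $\min_g n_g\ge N(d)$, all deviations are at most $\epsilon/4$ on $\Hs$. Taking expectations extends this to $\Delta(\Hs)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
On a representative sample, $|\hM-M|\le\epsilon/4$ on $\Ps$, and so $|\hv-v|\le\epsilon/4$. Property (a) with cap $0$ gives $\hv\le\hM(p_1)\le\hv+\epsilon/2$. Therefore
\begin{equation}\label{eq:est}
v-\epsilon/4\le\hM(p_1)\le v+3\epsilon/4,
\end{equation}
and $M(p_1)\le v+\epsilon$.

Let $\tau$ be the second cap in \eqref{eq:learner}. Then $\hv\le\tau\le v+\gamma+5\epsilon/4$, so (a) gives $M(p_2)\le\tau+3\epsilon/4\le v+\gamma+2\epsilon$.

Finally, let $p$ be $\gamma$-minimax fair. By \eqref{eq:est}, $\hM(p)\le\min\{1,v+\gamma+\epsilon/4\}\le\tau$. So (b) gives
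\[
\ell_0(p_2)\le\hl_0(p_2)+\epsilon/4\le\hl_0(p)+3\epsilon/4\le\ell_0(p)+\epsilon.
\]
Take the infimum over such $p$.
\end{proof}

\section{Deferred Proof of Section~\ref{sec:sep}}\label{app:sep}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Given two agents with scores $s\le s'$, no classifier accepts the first and rejects the second, by Lemma~\ref{lem:score}. Hence $SVC(\Hs)\le1$.

For any classifier $h$, let $\theta\in\Theta$ be the least score of an agent in $S$ that $h$ accepts, or $\infty$ if there is none. By the same lemma, $h$ and $h_\theta$ accept the same agents of $S$, so they have the same empirical errors. Thus $\min_{\theta\in\Theta}\hM(h_\theta)=\hv$, and Algorithm~\ref{alg:sep} satisfies Definition~\ref{def:solver} even without the slack $\epsilon/2$. Lemmas~\ref{lem:gen} and~\ref{lem:two} give \eqref{eq:goal}.

By condition (2), $s(x,g)=\sum_{g'}\max_{z\in R(x,g)}b_{g'}(z)$, so computing the scores takes $O(nG)$ steps. Sorting takes $O(n\log n)$. As $\theta$ decreases through $\Theta$, each agent changes outcome once, so the sweep takes $O(nG)$.
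\end{proof}

\end{document}
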